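\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\rank}{rank}

\title{Tame Single-Transition Losses Need $\Theta(S^2A)$ Dimensions\\
to Find Even One Optimal Action}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

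\begin{abstract}
In this paper, we study how far the composite augmented Lagrangian approach to
reinforcement learning can be taken. That approach trains value, slack and
multiplier networks on one objective, but it needs a target network to sample
the objective from single transitions. We ask whether some other
single-transition loss, minimized once and without a target network, can return
an optimal policy. Its value estimates may be arbitrarily biased. The loss may
be nonconvex and nonsmooth, and is only assumed to be tame, that is, definable
in an o-minimal structure. For $S\ge2$ states, $A\ge2$ actions and Bernoulli
rewards, we prove that a loss which succeeds in almost every environment has
dimension at least $(S-1)(SA-S/2-2)$. An explicit loss of dimension at most
$(S-1)(SA-S/2+1)$ succeeds in every environment. Even if an optimal action is
required at only one prescribed state, the dimension must be $(1-o(1))S^2A$ as
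$S,A\to\infty$, which is the size of the whole model. In particular, when
$S\ge6$, no tame single-transition loss in the outputs of the three networks
finds an optimal policy almost everywhere, whatever their width.
\end{abstract}

\section{Introduction}
Supervised learning usually amounts to minimizing one expected loss over single
samples. Reinforcement learning (RL) has no comparable standard formulation.
The Bellman equation of a Markov decision process (MDP) contains a conditional
expectation, and an unbiased estimate of its squared residual uses two
independent successors of the same state--action pair \cite{baird}.

Several devices avoid this double-sampling obstacle. Temporal-difference methods
freeze the value of the next state, so their update is not a gradient
\cite{barnard}. Other methods add an inner maximization \cite{antos,dai}, or
use a loss on pairs of transitions \cite{feng}. Li, Zhao, Chen and Wen
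\cite{scal} start from the linear programming (LP) formulation. They let the
multiplier of the augmented Lagrangian method stand in for the conditional
expectation, and obtain a joint minimization over a value, a slack and a
multiplier network. Their algorithm, SCAL, comes close to ordinary loss
minimization, but it keeps a target network in its penalty term. The familiar
bias of the sampled Bellman residual does not show that this is necessary.
SCAL reads its policy from the multiplier, and a multiplier can indicate the
right decision when the value is biased (Example~\ref{ex:sign}).

The number of variables that a loss needs in order to determine a statistic is
known as elicitation complexity \cite{lps,fk}. For discrete decisions and
convex losses, lower bounds are given by Ramaswamy and Agarwal \cite{ra} and by
Finocchiaro, Frongillo and Waggoner \cite{ffw}. Their bounds are codimensions of
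affine sets of distributions on which a decision remains correct. With $S$
states and $A$ actions, this method gives at most $SA$, because $SA$ linear
equations on the transition law keep $Q^*$ fixed. Jia \cite{jia} recently showed,
for central moments, that loss minimization can need unboundedly more variables
than estimating equations do. There the target is a real number that must be
recovered exactly. An optimal policy takes finitely many values, and is locally
constant at almost every MDP.

In this work, we determine the dimension needed to find an optimal policy, up to
a lower-order term. We consider finite discounted MDPs with Bernoulli rewards
and tame losses of one transition. Tame losses include those built from finite
networks with the usual activations. The contributions are the following.
\begin{itemize}
\item For $S,A\ge2$, let $d^*$ be the least dimension of a tame loss whose
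minimization gives an optimal policy in almost every environment. Then
\[
(S-1)\Big(SA-\frac S2-2\Big)\le d^*\le(S-1)\Big(SA-\frac S2+1\Big)
\]
(Theorems~\ref{thm:upper} and~\ref{thm:policy}). The lower bound assumes neither
convexity nor uniqueness of minimizers, and the policy may be decoded in any way.
\item If $S\ge3$ and an optimal action is required at only one prescribed state,
the least dimension is still $\Theta(S^2A)$. It is $(1-o(1))S^2A$ as
$S,A\to\infty$ (Theorem~\ref{thm:action}). The transition probabilities and mean
rewards together have $S^2A$ degrees of freedom.
\item When $S\ge6$, SCAL cannot be turned into a single minimization of a tame
single-transition loss in the outputs of its three networks that finds an
optimal policy almost everywhere. About $S(1-\frac1{2A})$ scalar networks would
be needed (Corollary~\ref{cor:scal}).
\end{itemize}
These results concern exact optimality. They do not bound the regret of a wrong
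policy, and they do not apply to methods that use target networks, inner
maximization or several transitions at a time.

Our proof starts from an MDP in which all actions are tied. It breaks the ties
one at a time, in an order dictated by the loss, and each step forces $S-1$ new
dimensions. This resembles adversary arguments for decision trees, such as that
of Rabin \cite{rabin}. For the last tie we adapt the conullity operator of a
totally geodesic foliation \cite{ferus} to the affine space of nonsingular
matrices $I+K$ with $K$ skew-symmetric (see \cite{dsp}).

Section~\ref{sec:pre} describes the setting. Section~\ref{sec:upper} constructs
the loss behind the upper bound, and Section~\ref{sec:lower} proves the lower
bounds. Section~\ref{sec:scal} returns to SCAL.

\section{Preliminaries}\label{sec:pre}
We fix $S\ge2$ states, $A\ge2$ actions, a discount factor $\gamma\in(0,1)$ and a
sampling distribution $w(s,a)>0$. Put $N=SA$ and $n=S-1$. An \emph{environment}
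is a kernel $q(R,s'|s,a)$ for a reward $R\in\{0,1\}$ and a next state $s'$. The
environments form a product of simplices, which carries Lebesgue measure. Each
environment determines an MDP with transition matrix $P\in\R^{N\times S}$ and
mean reward $r\in[0,1]^N$. Policies are deterministic, and an optimal policy is
one that is optimal from every state.

\subsection{LP Formulation}
Define $M\in\R^{N\times S}$ by $(MV)(s,a)=V(s)-\gamma(PV)(s,a)$. For an initial
distribution $\rho_0>0$, the primal LP with slack variables is
\[
\min_{h\ge0,\,V}\ \rho_0^TV\quad\text{s.t.}\quad MV=r+h .
\]
Its solution is the optimal value $V^*$ with slack $h^*$, and an action $a$ is
optimal at $s$ exactly when $h^*(s,a)=0$ \cite{puterman}. Given a previous
multiplier $x^k$, let $Z=x^k+\mu(h+r-MV)$. The composite function of
\cite[Section~4.1]{scal} is
\begin{equation}\label{eq:scal}
\rho_0^TV+\frac1\mu\sum_{s,a}w(s,a)x(s,a)Z(s,a)
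+\frac\beta2\sum_{s,a}w(s,a)\big(x(s,a)-Z(s,a)\big)^2 .
\end{equation}
Its last term is quadratic in $P$. SCAL makes it estimable from single
transitions by using a target network in $PV$.

Let $G\in\R^{S\times n}$ have orthonormal columns spanning $\one^\perp$, and let
$G_s\in\R^n$ be its row $s$. Every value vector can be written uniquely as
\begin{equation}\label{eq:V}
V=\frac{\alpha}{1-\gamma}\one+Gv,\qquad\text{and then}\qquad MV=\alpha\one+MGv .
\end{equation}

\subsection{Single-Transition Losses}
A \emph{loss} is a real function $\ell(\theta;s,a,R,s')$ of one transition and a
parameter $\theta$ in a subset $\Theta$ of a Euclidean space. Its risk is
\[
\cL_q(\theta)=\sum_{s,a,R,s'}w(s,a)\,q(R,s'|s,a)\,\ell(\theta;s,a,R,s').
\]
The loss may use all of $\theta$ and may depend on $\gamma$, $w$ and $\rho_0$.
It may not depend on $q$.

\begin{definition}\label{def:cons}
A loss is \emph{consistent} if there is a map $\psi$ from $\Theta$ to policies
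for which one of the following statements holds.
\begin{itemize}
\item[(C1)] For almost every $q$, the risk has a minimizer, and $\psi(\theta)$ is
optimal for every minimizer $\theta$.
\item[(C2)] For almost every $q$, the risk is bounded below, and $\psi(\theta)$
is optimal whenever $\cL_q(\theta)$ is close enough to $\inf\cL_q$.
\end{itemize}
It is \emph{consistent at $s_0$} if this holds with optimality required only of
the action that $\psi(\theta)$ takes at the state $s_0$.
\end{definition}

\begin{example}\label{ex:sign}
Suppose that a decision depends on the sign of $\tau+c^Tb$, where $b,c\in\R^n$
and $\tau\in\R$ are unknown means and $\|c\|<1$. Think of $b$ as a vector of
continuation values and of $\tau+c^Tb$ as an advantage. The Lagrangian-type risk
\[
\tfrac12\|v\|^2-b^Tv+\tfrac12x^2-x(\tau+c^Tv)
\]
is affine in $(b,c,\tau)$. Its minimizer is $x=(\tau+c^Tb)/(1-\|c\|^2)$ and
$v=b+xc$. The value $v$ is biased, but the multiplier $x$ always has the right
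sign.
\end{example}

\subsection{Tame Losses}
We fix an o-minimal expansion of the real field \cite{vdd,vdm}. A loss is
\emph{tame} if $\Theta$ and $\ell$ are definable in it. By Wilkie's theorem
\cite{wilkie}, this can cover all finite expressions in arithmetic operations,
$\exp$, $\log$ and $\max$, and hence ReLU, $\tanh$ and softmax networks. The
\emph{dimension} of a tame loss is the dimension of the set of vectors
$\{\ell(\theta;\cdot):\theta\in\Theta\}\subset\R^{2NS}$. It is at most the number
of parameters. If the parameters enter only through the tables of outputs of some
networks, it is also at most the total size of those tables.

Anything specified by a first-order formula in definable objects is definable.
We also use the following facts from \cite{vdd,vdm}, in which all sets and maps
are definable.
\begin{itemize}
\item[(T1)] A family of nonempty sets has a definable selection.
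\item[(T2)] A subset of $\R^k$ either has interior and dimension $k$, or is
nowhere dense and has smaller dimension. A map on an open set is $C^3$ on a dense
open subset.
\item[(T3)] Maps do not increase dimension, and
$\dim(\overline X\setminus X)<\dim X$ for $X\ne\emptyset$. The image of an open
set under a $C^1$ map has dimension equal to the maximal rank of the derivative.
\item[(T4)] A set whose fibers over a $k$-dimensional base all have dimension at
least $l$ has dimension at least $k+l$.
\end{itemize}
To \emph{shrink} a manifold means to replace it by a nonempty definable open
subset. By shrinking, finitely many definable maps can be made $C^3$ and of
constant rank.

\section{A Consistent Loss Smaller Than the Model}\label{sec:upper}
Least squares estimation of $(P,r)$ is a consistent loss of dimension $S^2A$. To
use fewer dimensions, we start from the Lagrangian of the LP and replace the
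product of the multiplier and the value by a matrix variable.

Write $U=[U_1,u]\in\R^{N\times S}$, where $u$ is the last column. Let $\Theta$ be
the compact semialgebraic set of all $U$ such that
\begin{itemize}
\item $I-U^TU$ is positive semidefinite and has rank at most one;
\item $u\ge0$, $\one^Tu=\frac12$, and $u(s,\cdot)$ has at most one nonzero entry
for each $s$.
\end{itemize}
With $\epsilon=(1-\gamma)^2/(4S\sqrt N)$, define
\begin{equation}\label{eq:loss}
\ell(U;s,a,R,s')=-\frac{\ip{U_1(s,a)}{G_s-\gamma G_{s'}}+\epsilon\,u(s,a)R}{w(s,a)},
\end{equation}
where $U_1(s,a)$ is a row of $U_1$. At each state $s$, the policy $\psi(U)$ takes
an action maximizing $u(s,\cdot)$.

\begin{theorem}\label{thm:upper}
The loss \eqref{eq:loss} is tame and has dimension at most $(S-1)(SA-S/2+1)$. The
conditions in (C1) and (C2) hold in every environment.
\end{theorem}
\begin{proof}
Each $U\in\Theta$ consists of the first $N$ rows of an $(N+1)\times S$ matrix with
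orthonormal columns. Up to finitely many choices, the last column of this matrix
has $n$ degrees of freedom. The other columns form an orthonormal $n$-frame in an
$N$-dimensional space. Hence
\[
\dim\Theta\le n+Nn-\frac{n(n+1)}2=n\Big(N-\frac S2+1\Big).
\]

Fix an environment and write $V^*$ as in \eqref{eq:V}. Put
\[
B=[MG,\ \epsilon(r+h^*-\alpha\one)]=[MG,\ \epsilon MGv].
\]
Since $M$ is injective, $B$ has rank $n$. Its kernel is spanned by the unit vector
$\omega=(-\epsilon v,1)/\sqrt{1+\epsilon^2\|v\|^2}$. We have $\alpha\in[0,1]$, and
the entries of $V^*$ and of $r+h^*=MV^*$ lie in $[0,(1-\gamma)^{-1}]$. Therefore
$\epsilon\|v\|\le1$, and the last column of $B$ has norm at most
$(1-\gamma)/(4S)$.

Let $B=U_0(B^TB)^{1/2}$ be the polar decomposition with $U_0\omega=0$, and let
$u_0$ be the last column of $U_0$. If $U$ has operator norm at most one, then
$\ip UB\le\|B\|_*$. Equality holds exactly when $U=U_0+y\omega^T$ with $B^Ty=0$
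and $\|y\|\le1$; this is the subdifferential of the nuclear norm \cite{watson}.
For $U\in\Theta$ we obtain
\begin{equation}\label{eq:dual}
-\cL_q(U)=\ip{U_1}{MG}+\epsilon u^Tr
=\ip UB-\epsilon u^Th^*+\frac{\epsilon\alpha}2
\le\|B\|_*+\frac{\epsilon\alpha}2 .
\end{equation}
The vector $B^Tu_0$ is the last column of $(B^TB)^{1/2}$, so it has the same norm
as the last column of $B$. Its first $n$ entries form $G^TM^Tu_0$. Thus
\[
\sigma:=GG^TM^Tu_0+\frac{1-\gamma}{2S}\one\ \ge\ \frac{1-\gamma}{4S}\one .
\]

We show that equality is attained in \eqref{eq:dual}. Take an optimal policy, and
let $u\ge0$ be its discounted occupancy measure with initial measure $\sigma$.
Then $M^Tu=\sigma$, $\one^Tu=\frac12$ and $u^Th^*=0$. Since $G^TM^T(u-u_0)=0$, the
vector $u_0$ is the orthogonal projection of $u$ onto the range of $B$. Hence
$y=(u-u_0)/\omega_S$ satisfies $B^Ty=0$ and $\|y\|\le\sqrt2\|u\|<1$. The matrix
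$U=U_0+y\omega^T$ has last column $u$, and $I-U^TU=(1-\|y\|^2)\omega\omega^T$. So
$U\in\Theta$ and equality holds.

Consequently, every minimizer satisfies $u^Th^*=0$ and $B^Tu=B^Tu_0$. The second
equation and $\one^Tu=\frac12$ give $M^Tu=\sigma$, so
$\sum_au(s,a)\ge\sigma(s)>0$. At each state, $u$ therefore has exactly one
positive entry, and it belongs to an optimal action. This proves the condition in
(C1). The map $\psi$ is constant near each minimizer, so the condition in (C2)
follows from the compactness of $\Theta$.
\end{proof}

\section{Theoretical Analysis}\label{sec:lower}
In this section, $\ell$ is a tame loss of dimension $d$ that is consistent, or
consistent at $s_0$. The \emph{answer} in an MDP means its optimal policy in the
first case and its optimal action at $s_0$ in the second.

\subsection{Reduction to a convex function}
We call a pair $j=(s,a)$ a \emph{row}, and we identify a policy with its set of
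$S$ rows. An MDP is described by $p=(z_j)_j\in\R^{NS}$, where
\[
z_j=(c_j,r_j)\in\R^{n+1},\qquad c_j=\gamma G^TP(\cdot|s,a)-G_s .
\]
This is an affine change of coordinates. For $V$ as in \eqref{eq:V}, the advantage
of row $j$ with respect to $V$ is
\begin{equation}\label{eq:adv}
e_j=r_j-(MV)_j=r_j-\alpha+c_j^Tv .
\end{equation}
Fix a base MDP with positive transition probabilities and all mean rewards equal
to $\frac12$. Let $\cN$ be a small open ball around it.

If $y(p)$ is a subgradient of a convex function $f$ at $p$, its \emph{contact set}
is the convex set
\[
\cC(p)=\{p':f(p')=f(p)+\ip{y(p)}{p'-p}\}=\{p':y(p)\in\partial f(p')\}.
\]
The next lemma contains everything that we use about the loss.

\begin{lemma}\label{lem:red}
There are a definable convex function $f:\cN\to\R$, a definable selection $y$ of
$\partial f$, and a subset of $\cN$ of full measure, whose points we call generic,
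such that
\begin{itemize}
\item[(i)] $\dim y(\cN)\le d$;
\item[(ii)] each generic MDP has a unique answer, and generic MDPs in the same
contact set have the same answer.
\end{itemize}
\end{lemma}
\begin{proof}
For $p\in\cN$, the formulas
\[
q_p(1,s'|j)=\tfrac12P(s'|j)+\frac{r_j-\frac12}{S},\qquad
q_p(0,s'|j)=\tfrac12P(s'|j)-\frac{r_j-\frac12}{S}
\]
define an environment with MDP $p$, and $q_p$ is affine in $p$. We may add to all
$q_p$ a small constant vector that changes neither $P$ nor $r$. By Fubini's
theorem, we can choose it so that the condition in Definition~\ref{def:cons} holds
at $q_p$ for almost every $p$.

Let $f(p)=\sup_\theta\{-\cL_{q_p}(\theta)\}$. It is definable, convex and finite
almost everywhere, hence finite on $\cN$. The slopes of the affine functions
$p\mapsto-\cL_{q_p}(\theta)$ form a linear image $\mathcal Y$ of the set of loss
vectors, so $\dim\overline{\mathcal Y}\le d$. Along a minimizing sequence for the
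risk at $p$, the slopes are bounded because $f$ is bounded near $p$. Their limit
points lie in $\overline{\mathcal Y}\cap\partial f(p)$. Now (T1) gives $y$ and (i).

Call $p$ generic if the condition in Definition~\ref{def:cons} holds at $q_p$,
the function $f$ is differentiable at $p$, and the optimal policy is unique. MDPs
with tied optimal actions lie in finitely many hypersurfaces, so almost every $p$
is generic. If two generic points $p',p''$ lie in one contact set, then
$\nabla f(p')=\nabla f(p'')$. Along a minimizing sequence at $p'$, the slopes
converge to this gradient, so the sequence is also minimizing at $p''$. In
particular, a minimizer at $p'$ is a minimizer at $p''$. Under either (C1) or
(C2), one value of $\psi$ is therefore correct at both points.
\end{proof}

Our arguments take place at ties, which are not generic. We pass back to generic
points with the following consequence of Fubini's theorem.
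\begin{itemize}
\item[(F)] If $(p,t)\mapsto\Gamma(p,t)\in\cN$ is a $C^1$ submersion on an open
subset of a product of manifolds, then for almost every $p$, the point
$\Gamma(p,t)$ is generic for almost every $t$ at which it is defined.
\end{itemize}

\subsection{Two estimates at a tie}
In this subsection, $f$ is any definable convex function on an open ball $\Omega$.
The set $\cH\subset\Omega$ is a smooth hypersurface, and $y$ is a definable
selection of $\partial f$ on $\cH$.

Suppose that $f|_\cH$ and $y$ are $C^2$. Every subgradient at $p\in\cH$ agrees on
$T_p\cH$ with the differential of $f|_\cH$. Thus $\partial_if=\ip{y}{\partial_ip}$
in local coordinates on $\cH$. Differentiating once more shows that the form
\begin{equation}\label{eq:Q}
Q(\delta,\delta')=\ip{dy(\delta)}{\delta'},\qquad\delta,\delta'\in T_p\cH,
\end{equation}
is symmetric. It is positive semidefinite because $\partial f$ is monotone.

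The first estimate says that if lowering a tied row always leaves the contact set,
then that row contributes $n$ directions of curvature.

\begin{lemma}\label{lem:row}
Write the points of $\Omega$ as $p=(v,z)$ with $z=(z',c,\tau)$, where $v,c\in\R^n$
and $\tau\in\R$. Let $e=\tau+c^Tv$ and $\cH=\{e=0\}\ne\emptyset$. Suppose that
\begin{itemize}
\item[(i)] $f|_\cH$ is $C^2$ and $\rank\nabla^2_{z'z'}f\ge m$ on $\cH$;
\item[(ii)] for $p\in\cH$, the set $\cC(p)$ contains no point that has the same
$v$ as $p$ and has $e<0$.
\end{itemize}
Then, on a nonempty open subset of $\{e<0\}$, the function $f$ is $C^2$ and
$\rank\nabla^2_{zz}f\ge m+n$.
\end{lemma}
\begin{proof}
Let $\Omega^-$ be the dense open subset of $\{e<0\}$ on which $f$ is $C^2$, and let
$Y=\nabla_zf(\Omega^-)$. As $\nabla^2f$ is positive semidefinite, the matrices
$[\nabla^2_{zv}f,\nabla^2_{zz}f]$ and $\nabla^2_{zz}f$ have the same rank. By (T3),
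it suffices to prove $\dim Y\ge m+n$.

For $p\in\cH$, let $p_t$ be $p$ with $\tau$ decreased by $t$. By (T2) and (T4), we
can shrink $\cH$ so that, for each $p$, we have $p_t\in\Omega^-$ for all small
$t>0$. The set $\partial f(p)$ is a possibly degenerate segment parallel to
$\nabla e(p)$. Let $y^-(p)$ be its endpoint with the smallest $\tau$-component.
Closedness and monotonicity of $\partial f$ give $\nabla f(p_t)\to y^-(p)$ as
$t\downarrow0$. Write $y=y^-+\kappa\nabla e$ with $\kappa\ge0$, and let $g$ be the
$z$-component of $y^-$. Shrink $\cH$ so that these maps are $C^3$ and $g$ is a
submersion onto an embedded manifold $Y_0$. Then $Y_0\subset\overline Y$.

Let $T$ be the tangent space of $Y_0$ at $g(p)$. In the $z$-space, put
\[
E=\{z'=0\},\qquad\nu=\nabla_ze=(0,v,1)\in E .
\]
The vectors tangent to $\cH$ that leave $v$ fixed form the space $\nu^\perp$. The
$z'$-component of $g$ is $\nabla_{z'}f$, so (i) yields
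\begin{equation}\label{eq:T}
\dim T\ge m+\dim(T\cap E),\qquad\dim(T+E)\ge m+n+1 .
\end{equation}
Since $\dim Y\ge\dim T$, we are done whenever $\dim(T\cap E)\ge n$.

Let $\tilde y$ be either $y$ or $y^-$. For $\beta\in\R^n$, minimize the form
\eqref{eq:Q} of $\tilde y$ over the tangent vectors with $v$-component $\beta$. A
minimizer $\delta_\beta$ exists and can be chosen linearly in $\beta$. It is
$Q$-orthogonal to $\nu^\perp$, which means that
\begin{equation}\label{eq:lift}
d\tilde y_z(\delta_\beta)\in\R\nu .
\end{equation}
After shrinking again, one of the following cases holds on all of $\cH$.

\emph{Case 1: $\kappa>0$.} Use \eqref{eq:lift} with $\tilde y=y$. Since
$g=y_z-\kappa\nu$, we get $dg(\delta_\beta)\in-\kappa(0,\beta,0)+\R\nu$. These
vectors span an $n$-dimensional subspace of $T\cap E$.

\emph{Case 2: $\kappa=0$ and $\nu\in T$.} By \eqref{eq:lift}, we have
$dg(\delta_\beta)=0$ for all $\beta$ in a subspace of dimension at least $n-1$.
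Such a $\delta_\beta$ is tangent to a curve in a fiber of $g$. Along this curve,
$T$ is constant and contains $(0,v,1)$. Differentiation gives $(0,\beta,0)\in T$.
Together with $\nu$, these vectors show that $\dim(T\cap E)\ge n$.

\emph{Case 3: $\kappa=0$ and $\nu\notin T$.} Here we count the directions along
which $Y$ approaches $Y_0$. Since $T\cap\R\nu=0$, relation \eqref{eq:lift} gives
$dg(\delta_\beta)=0$. Hence $\Psi=(v,g):\cH\to\R^n\times Y_0$ is a submersion. If
$\zeta\in T^\perp\cap\nu^\perp$, then
$\ip{dg(\zeta)}{\zeta'}=\ip{dg(\zeta')}{\zeta}=0$ for every $\zeta'\in\nu^\perp$,
so $dg(\zeta)\in T\cap\R\nu=0$. Thus $T^\perp\cap\nu^\perp$ is tangent to the fiber
of $\Psi$.

Fix $p\in\cH$ and let $g_t=\nabla_zf(p_t)$. For small $t$, it has a unique nearest
point $g_t'$ in $Y_0$, and $g_t'\to g(p)$. Take any $\hat p$ with
$\Psi(\hat p)=\Psi(p)$. Since $\Psi$ is a submersion, there are points
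$\hat p_t\to\hat p$ with $\Psi(\hat p_t)=(v,g_t')$. If $g_t=g_t'$, then
$f(v,\cdot)$ has the subgradient $g_t'=y_z(\hat p_t)$ at both $\hat p_t$ and $p_t$.
This gives $p_t\in\cC(\hat p_t)$, contrary to (ii). So $g_t\ne g_t'$.

Let $\omega$ be a limit point of $(g_t-g_t')/\|g_t-g_t'\|$. Then
$\omega\in T^\perp$. Monotonicity gives
\[
\ip{g_t-g_t'}{z(p_t)-z(\hat p_t)}\ge0,\qquad\text{and hence}\qquad
\ip{\omega}{z(p)-z(\hat p)}\ge0 .
\]
This holds for every $\hat p$ in the fiber through $p$, so $\omega$ is orthogonal
to $T^\perp\cap\nu^\perp$. It follows that $\omega$ spans the line $\R\Pi\nu$,
where $\Pi$ is the orthogonal projection onto $T^\perp$.

Consider the definable map that sends a point of $Y\setminus Y_0$ with a unique
nearest point in $Y_0$ to the pair formed by that nearest point and the line
spanned by their difference. The closure of its image has dimension at most
$\dim Y$. We have shown that this closure contains $(g(p),\R\Pi\nu)$ for every
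$p\in\cH$. The pairs $(v,g(p))$ fill an open subset of $\R^n\times Y_0$. For fixed
$g(p)$, the lines $\R\Pi(0,v,1)$ therefore fill an open subset of the projective
space of $\Pi E$. By (T4) and \eqref{eq:T},
\[
\dim Y\ge\min_{p\in\cH}\big(\dim T+\dim\Pi E-1\big)
=\min_{p\in\cH}\dim(T+E)-1\ge m+n . \qedhere
\]
\end{proof}

The second estimate accounts for the linear system that determines the values. For
a hypersurface $\{e=0\}$, we call $p$ a \emph{crossing point} if $\cC(p)$ meets both
$\{e>0\}$ and $\{e<0\}$ in every neighborhood of $p$.

\begin{lemma}\label{lem:twist}
Write the points of $\Omega$ as $(K,b,c,\tau,z)$, where $K$ is a skew-symmetric
$n\times n$ matrix, $b,c\in\R^n$ and $\tau\in\R$. Let $e=\tau+c^T(I+K)^{-1}b$ and
$\cH=\{e=0\}\ne\emptyset$. Suppose that $f|_\cH$ is $C^2$ and
$\rank\nabla^2_{zz}f\ge m$ on $\cH$. If $\dim y(\cH)<m+n(n-1)/2$, then $\cH$
contains a crossing point.
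\end{lemma}
\begin{proof}
Put $D=I+K$. We use coordinates $(K,v,x,z)$ on $\cH$, with $b=Dv$, $c=D^Tx$ and
$\tau=-x^TDv$. The tangent vector with coordinates $(\dot K,\dot v,\dot x,\dot z)$ is
\begin{equation}\label{eq:tan}
\delta=\big(\dot K,\ \dot Kv+D\dot v,\ \dot K^Tx+D^T\dot x,\
-x^T\dot Kv-\dot x^TDv-x^TD\dot v,\ \dot z\big).
\end{equation}
Along the straight line in this direction, $D^{-1}b$ has first derivative $\dot v$
and second derivative $-2D^{-1}\dot K\dot v$. Therefore
\begin{equation}\label{eq:hess}
\nabla^2e(\delta,\delta)=2\dot x^TD\dot v .
\end{equation}

Shrink $\cH$ so that $y$ is $C^3$ and so that $dy$ and its restriction to the
$(K,z)$-directions have constant rank. The restriction to the $z$-directions has
rank at least $m$, and $dy$ has rank less than $m+n(n-1)/2$. So there is locally a
$C^1$ vector field $X$ with $dy(X)=0$ whose coordinates are $(\Lambda,0,0,\zeta)$,
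with $\Lambda\ne0$. In the ambient space,
\[
X=(\Lambda,\ \Lambda v,\ \Lambda^Tx,\ -x^T\Lambda v,\ \zeta).
\]
Let $C\delta$ be the derivative of this ambient vector along $\delta\in T_p\cH$.
Comparison with \eqref{eq:tan} shows that $C\delta$ is tangent to $\cH$, with
coordinates
\begin{equation}\label{eq:C}
\big(d\Lambda(\delta),\ D^{-1}\Lambda\dot v,\ D^{-T}\Lambda^T\dot x,\
d\zeta(\delta)\big).
\end{equation}
The symmetry of $Q$ and $dy(X)=0$ give $\ip{\partial_jy}{X}=0$ identically. Hence
$\ip{\partial_jy}{\partial_iX}=-\ip{\partial_i\partial_jy}{X}$ is symmetric in $i$
and $j$. In other words, $Q(C\delta,\delta')=Q(\delta,C\delta')$. Thus $C$
preserves $\ker Q$ and induces a self-adjoint operator on $T_p\cH/\ker Q$.

Let $Z$ be the real invariant subspace of $C$ belonging to its nonreal eigenvalues.
A self-adjoint operator has real spectrum, so $Z\subset\ker Q$. On $\ker Q$, the
map $dy$ takes values in the normal line of $\cH$. Hence $Z\cap\ker dy$ has
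codimension at most one in $Z$.

By \eqref{eq:C}, the surjection $\delta\mapsto(\dot v,\dot x)$ maps $Z$ onto
$Z_v\times Z_x$. Here $Z_v$ and $Z_x$ belong to the nonreal eigenvalues of
$D^{-1}\Lambda$ and $D^{-T}\Lambda^T$. These two operators are adjoint for the
nondegenerate pairing $\dot x^TD\dot v$, so the pairing is nondegenerate on
$Z_x\times Z_v$. Since $K+t\Lambda$ is skew-symmetric,
\[
\det(D+t\Lambda)^2=\det\big(I+(K+t\Lambda)^T(K+t\Lambda)\big)
\ge1+\|K+t\Lambda\|_F^2 .
\]
The polynomial $\det(D+t\Lambda)$ is therefore nonconstant and has no real zero.
This gives $\dim Z_v\ge2$. By \eqref{eq:hess}, the space $Z$ contains a plane on
which $\nabla^2e$ is positive definite and a plane on which it is negative definite.
Each plane meets $\ker dy$ nontrivially, so $\nabla^2e$ takes both signs on
$\ker dy$.

A vector $\delta\in\ker dy$ is tangent to a $C^2$ curve $p(t)$ in $\cH$ along which
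$y$ is constant. This curve lies in $\cC(p)$, and so do the midpoints
$\frac12(p(t)+p(-t))$. Differentiating $e(p(t))=0$ twice gives
\[
e\Big(\frac{p(t)+p(-t)}2\Big)=-\frac{t^2}2\nabla^2e(\delta,\delta)+o(t^2).
\]
Hence $p$ is a crossing point.
\end{proof}

\subsection{Lower bounds}
We return to the functions $f$ and $y$ of Lemma~\ref{lem:red}. Let $J$ be a set of
rows containing a policy. Denote by $\Sigma_J$ the set of MDPs in $\cN$ whose
optimal rows are exactly those in $J$. It is a manifold with coordinates
\[
\alpha,\qquad v,\qquad(c_j)_{j\in J},\qquad z'=(z_j)_{j\notin J}.
\]
Here $(\alpha,v)$ represents $V^*$, we have $r_j=\alpha-c_j^Tv$ for $j\in J$, and
$e_j<0$ for $j\notin J$.

We say that $J$ \emph{has rank $m$} if there is a nonempty definable open set
$\cO\subset\Sigma_J$ on which $f|_{\Sigma_J}$ is $C^2$ and
$\rank\nabla^2_{z'z'}f\ge m$. On this set, $\nabla_{z'}f$ is a component of $y$.
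Hence
\begin{equation}\label{eq:rank}
J\text{ has rank }m\quad\Longrightarrow\quad d\ge m .
\end{equation}
A row of $J$ is \emph{removable} if $J$ contains another row with the same state.
The next lemma states that either some removal raises the rank, or all the rows
under consideration can be lowered within a contact set.

\begin{lemma}\label{lem:alt}
Let $J$ have rank $m$, and let $\cR$ be a set of removable rows. Then one of the
following holds.
\begin{itemize}
\item[(a)] For some $i\in\cR$, the set $J\setminus\{i\}$ has rank $m+n$.
\item[(b)] On a nonempty open subset of $\Sigma_J$, there are $C^1$ maps $W_i$,
$i\in\cR$, with $p+W_i(p)\in\cC(p)$. The displacement $W_i(p)$ is zero in the rows
$J\setminus\{i\}$, and it makes the advantage of row $i$ with respect to $V^*(p)$
negative.
\end{itemize}
\end{lemma}
\begin{proof}
Call $i$ blocked at $p\in\cO$ if no such displacement exists. This is a definable
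condition. If no $i\in\cR$ is blocked on a nonempty open set, then (T1) and (T2)
give (b).

Otherwise, shrink $\cO$ to a coordinate box on which one row $i$ is blocked. Freeze
$\alpha$ and $(c_j)_{j\in J\setminus\{i\}}$, and keep $r_j=\alpha-c_j^Tv$ for these
rows. The MDP is then an affine function of $(v,z',c_i,\tau)$, where
$\tau=r_i-\alpha$. Pull $f$ and $y$ back to a ball in these variables, centered at a
point of the box. Choose the ball so small that its points with $e_i=0$ lie in $\cO$
and its points with $e_i<0$ lie in $\Sigma_{J\setminus\{i\}}$. Since $i$ is blocked,
Lemma~\ref{lem:row} applies. It gives an open set on which the Hessian in $(z',z_i)$
has rank at least $m+n$. This is true for every value of the frozen coordinates in
the box, so (T4) and (T2) give (a).
\end{proof}

In case (b), convexity of the contact set gives
\begin{equation}\label{eq:Gamma}
\Gamma(p,t):=p+\sum_{i\in\cR}t_iW_i(p)\in\cC(p)
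\qquad\text{for } t\ge0,\ \textstyle\sum_it_i\le1 .
\end{equation}
To check whether $\Gamma$ is a submersion, fix a policy $\pi\subset J$. Let
$e_j^\pi$ be the advantage of row $j$ with respect to the value $V^\pi$, viewed as a
smooth function of the MDP. Locally, $\Sigma_J$ is defined by the independent
equations $e_j^\pi=0$, $j\in J\setminus\pi$. Thus $\Gamma$ is a submersion near
$(p,0)$ if the matrix
\begin{equation}\label{eq:jac}
\big(de_j^\pi(W_i)\big)_{j\in J\setminus\pi,\ i\in\cR}
\end{equation}
has full row rank. For $i\notin\pi$, the displacement $W_i$ does not change $V^\pi$.
Its column in \eqref{eq:jac} is therefore a negative multiple of the $i$th unit
vector.

We can now prove the main theorem.

\begin{theorem}\label{thm:policy}
For $S,A\ge2$, every consistent tame loss has dimension at least $(S-1)(SA-S/2-2)$.
\end{theorem}
\begin{proof}
The set of all rows has rank $0$, since all actions are optimal in the base MDP.
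Suppose that $J$ has rank $m$ and $|J|>S$. Apply Lemma~\ref{lem:alt} to the set
$\cR$ of all removable rows, and assume that (b) holds. Since
$J\setminus\pi\subset\cR$, the matrix \eqref{eq:jac} has full row rank.

Let $\pi'\subset J$ be any policy. Take $t$ small, with $t_i>0$ for
$i\in J\setminus\pi'$ and $t_i=0$ otherwise. In $\Gamma(p,t)$, the advantages with
respect to $V^*(p)$ are zero on $\pi'$ and negative elsewhere. So $\pi'$ is the
unique optimal policy, and this remains true for nearby $t$. There are at least two
choices of $\pi'$. By (F) and \eqref{eq:Gamma}, some contact set contains generic
MDPs with different optimal policies. This contradicts Lemma~\ref{lem:red}.

Hence (a) holds. By induction, there is a set $J=\pi\cup\{i\}$ of $S+1$ rows that has
rank $m=n(N-S-1)$. Let $\cO$ be the corresponding open subset of the hypersurface
$\Sigma_J$, which is locally defined by $e_i^\pi=0$. Near $\cO$, the policy $\pi$ is
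uniquely optimal if $e_i^\pi<0$, and it is not optimal if $e_i^\pi>0$.

Assume that $d<m+n(n-1)/2$. Take a point of $\cO$ with coordinates
$\alpha^0,v^0,c_j^0$. Consider the affine family of MDPs with
\[
c_j=(I+K)^Tc_j^0,\quad r_j=\alpha^0-b^Tc_j^0\quad(j\in\pi),\qquad
c_i=c,\quad r_i=\alpha^0+\tau,
\]
and with the rows outside $J$ free. It passes through the chosen point at $K=0$ and
$b=v^0$. By \eqref{eq:adv}, the value $V^\pi$ is represented by $\alpha^0$ and
$v=(I+K)^{-1}b$. Thus $e_i^\pi=\tau+c^T(I+K)^{-1}b$. Lemma~\ref{lem:twist}, applied
to the pullbacks of $f$ and $y$ on small balls, shows that crossing points are dense
in $\cO$. They form a definable set, so we can shrink $\cO$ until all its points are
crossing points.

By (T1), there are definable maps $\Gamma_\pm$ on $\cO\times(0,t_0)$ with
\[
\Gamma_\pm(p,t)\in\cC(p),\qquad\|\Gamma_\pm(p,t)-p\|<t,\qquad
\pm e_i^\pi(\Gamma_\pm(p,t))>0 .
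\]
We take $\cO$ and $t_0$ so small that $\pi$ is optimal on the image of $\Gamma_-$.
It is not optimal on the image of $\Gamma_+$.

We claim that the open set on which $\Gamma_+$ is a $C^1$ submersion projects onto a
dense subset of $\cO$. Otherwise, over some open set $\cO'\subset\cO$, its rank is at
most $\dim\cO$ wherever it is $C^1$. The image of these $C^1$ points has dimension at
most $\dim\cO$. It is disjoint from $\cO'$, but by (T2) its closure contains $\cO'$.
This contradicts (T3) and proves the claim. The same argument applies to $\Gamma_-$.

The two projections are open and dense, so they intersect in a nonempty open set. By
(F), some $\cC(p)$ contains a generic MDP from each image, again contradicting
Lemma~\ref{lem:red}. Therefore
\[
d\ge n(N-S-1)+\frac{n(n-1)}2=(S-1)\Big(SA-\frac S2-2\Big). \qedhere
\]
\end{proof}

To treat a single decision, we keep several actions tied at $s_0$ and arrange that
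different states break this tie in favor of different actions.

\begin{theorem}\label{thm:action}
Let $S\ge3$ and $A\ge2$. Suppose that a tame loss of dimension $d$ is consistent at
$s_0$. Then, for every integer $k$ with $2\le k\le\min\{A,S-1\}$,
\[
d\ge(S-1)(A-1)\Big(S-1-\max\Big\{k-2,\Big\lceil\frac{S-1}k\Big\rceil\Big\}\Big).
\]
In particular, $d\ge(S-1)(A-1)\lfloor(S-1)/2\rfloor$, and $d\ge(1-o(1))S^2A$ as
$S,A\to\infty$.
\end{theorem}
\begin{proof}
We first choose the base MDP. Give each state $s\ne s_0$ a label
$a(s)\in\{1,\dots,k\}$, using each label at most $\lceil(S-1)/k\rceil$ times. All
transitions are uniform, except those of the actions $a\le k$ at $s_0$. Their
transition laws $\bar P_a$ put mass $1/S$ on $s_0$. The remaining mass is divided
with weight $1$ on the states labeled $a$ and weight $2$ on the other states. Then
\begin{equation}\label{eq:label}
\bar P_a(s)>\bar P_{a(s)}(s)\qquad(s\ne s_0,\ a\le k,\ a\ne a(s)).
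\end{equation}
Perturb these laws slightly, keeping their mass on $s_0$ and \eqref{eq:label}, so
that any $k-1$ of the vectors
\begin{equation}\label{eq:vec}
\big(\bar P_a(s)-\bar P_1(s)\big)_{a=2}^k,\qquad s\ne s_0,
\end{equation}
are linearly independent. This is possible because $k-1\le S-2$ and the only linear
constraint on these vectors is that they sum to zero. Let every transition law in
$\cN$ be within $\ell^1$-distance $\epsilon_0$ of its base value, where $\epsilon_0$
is small. We write $P_a$ for the row vector $P(\cdot|s_0,a)$.

Start with the set $J$ of all rows except $(s_0,a)$, $a>k$. It has rank $0$. We will
remove rows only at states other than $s_0$. Call such a state \emph{tied} if it has
at least two rows in $J$. Suppose that $J$ has rank $m$ and that more than
$\max\{k-2,\lceil(S-1)/k\rceil\}$ states are tied. Let $\cR$ consist of their rows in
$J$, and assume that case (b) of Lemma~\ref{lem:alt} holds.

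Choose $\pi\subset J$ with $\pi(s_0)=1$, and let $P_\pi$ be its transition matrix. The
columns of \eqref{eq:jac} with $i\notin\pi$ span all coordinates except $j=(s_0,a)$,
$2\le a\le k$. Let $s$ be tied and $i=(s,\pi(s))$. The derivative of $V^\pi$ along
$W_i$ is a negative multiple of $(I-\gamma P_\pi)^{-1}\one_s$, where $\one_s$ is the
indicator of $s$. So the remaining $k-1$ entries of column $i$ form a nonzero
multiple of
\[
\big((P_a-P_1)(I-\gamma P_\pi)^{-1}\one_s\big)_{a=2}^k .
\]
At the base MDP we have $(P_a-P_1)P_\pi=0$, and this vector equals \eqref{eq:vec}. At
least $k-1$ states are tied. Hence, for small $\epsilon_0$, the matrix \eqref{eq:jac}
has full row rank.

Next fix $p$ and a tied state $s$. For small $\lambda>0$, choose $t\ge0$ of order
$\lambda$ so that the advantages $e_j$ in $\Gamma(p,t)$, taken with respect to
$V^*(p)$, equal $-\lambda$ on the rows of $J$ at $s$ and vanish on the other rows of
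$J$. Outside $J$ they are then at most $-\lambda$. The change
$\Delta=V^*(\Gamma(p,t))-V^*(p)$ satisfies
\[
\Delta(s')=\max_a\big\{e_{(s',a)}+\gamma(P\Delta)(s',a)\big\},\qquad
\|\Delta\|_\infty\le\frac{\lambda}{1-\gamma},
\]
where $P$ is the transition matrix of $\Gamma(p,t)$. For $s'\ne s_0$, the transitions
are nearly uniform. So $\Delta(s')$ differs from
$-\lambda\one_s(s')+\gamma\one^T\Delta/S$ by at most $\epsilon_0\lambda/(1-\gamma)$.
The vector $\bar P_a-\bar P_{a(s)}$ sums to zero and vanishes at $s_0$. Therefore, for
$a\le k$ with $a\ne a(s)$,
\[
(P_a-P_{a(s)})\Delta\le-\lambda\big(\bar P_a(s)-\bar P_{a(s)}(s)\big)
+\frac{4\epsilon_0\lambda}{1-\gamma}<0
\]
when $\epsilon_0$ is small, by \eqref{eq:label}. The actions $a>k$ stay suboptimal for
small $\lambda$. Thus $a(s)$ is the unique optimal action at $s_0$ in $\Gamma(p,t)$,
and this remains true for nearby $t$.

More than $\lceil(S-1)/k\rceil$ states are tied, so two of them have different labels.
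By (F) and \eqref{eq:Gamma}, some contact set contains generic MDPs with different
optimal actions at $s_0$. This contradicts Lemma~\ref{lem:red}, so case (a) holds.

We can therefore remove rows, gaining rank $n$ each time, until at most
$\max\{k-2,\lceil(S-1)/k\rceil\}$ states are tied. Every other state $s\ne s_0$ has
then lost $A-1$ rows, and \eqref{eq:rank} gives the bound. The last two assertions
follow by taking $k=2$ and $k=\min\{A,\lceil\sqrt S\,\rceil\}$.
\end{proof}

\section{Consequences for the Composite Method}\label{sec:scal}
The function \eqref{eq:scal} depends on the network weights only through the $S+2SA$
numbers $V(s)$, $h(s,a)$ and $x(s,a)$. Wider networks do not increase this count.

\begin{corollary}\label{cor:scal}
Let $A\ge2$, and consider tame losses that depend on the weights only through the
output tables of some definable networks.
\begin{itemize}
\item[(i)] If $S\ge6$, no such loss in a value, a slack and a multiplier network is
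consistent.
\item[(ii)] If such a loss is consistent and uses $L$ networks, each with one output
per state--action pair, then $L\ge(S-1)\big(1-\frac1{2A}-\frac2{SA}\big)$.
\end{itemize}
\end{corollary}
\begin{proof}
The dimensions are at most $S+2SA$ and $LSA$, respectively. For (i), the difference
$(S-1)(SA-S/2-2)-(S+2SA)$ increases with $A$. At $A=2$ it equals $(3S^2-17S+4)/2$,
which is positive for $S\ge6$. Both claims now follow from Theorem~\ref{thm:policy}.
\end{proof}

\begin{remark}
The rewards in \cite{scal} are deterministic. Our lower bounds also hold for a known
deterministic reward, with $S-2$ in place of $S$, if the loss must succeed for every
transition kernel. Reserve two absorbing states, one of which has reward $1$, and set
all other rewards to $0$. Given an MDP $(P,r)$ on the other $S-2$ states, move
according to $P$ with probability $\frac12$. Move to the rewarding state with
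probability $r(s,a)/2$, and to the other absorbing state otherwise. The optimal
actions are those of $(P,r)$ with discount $\gamma/2$. The risk is affine in $(P,r)$,
so Lemma~\ref{lem:red} and the subsequent proofs apply.
\end{remark}

\section{Conclusion}
A tame single-transition loss that finds an optimal policy in almost every
environment needs dimension $S(S-1)(A-\frac12)+O(S)$, and this dimension suffices.
Asking for only one optimal action does not change the order. Auxiliary networks in
the style of SCAL therefore cannot replace the target network unless their outputs
are about as numerous as the entries of the model. Our two bounds for the policy
differ by $3(S-1)$, and the exact value remains open. It is also open how the least
dimension grows when a policy with small positive regret is accepted.

\end{document}
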